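\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{pro}{Proposition}
\newtheorem{rk}{Remark}
\newtheorem{rt}{Result}

\title{A Short Proof of Existence and Uniqueness of Annealed Boundary Laws with Data-Driven Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdullaev, Herrera, Rozikov and Velasco proved that the compatibility
equations of their annealed model on the Cayley tree of order $k=1$ have
exactly one positive translation-invariant solution, provided that the
empirical loss is continuous and strictly positive. Their proof uses the
Krein--Rutman theorem and a strict comparison of two spectral radii.

We obtain existence and uniqueness together from one inequality, whose
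proof is that an antisymmetric function has integral zero. No spectral
theory, compactness, projective metric or fixed-point theorem is used.
The same lines cover every bounded measurable coupling, exclude solutions
that are not translation-invariant, and give a geometrically convergent
formula for the solution. As a complement, we give a short proof of the
phase transition in the explicit example with $k=2$.
\end{abstract}

\noindent\textbf{Mathematics Subject Classifications (2010):} 82B20, 45G15, 47B65.\\
\noindent\textbf{Keywords:} Annealed Gibbs measure, boundary law, Cayley tree, empirical loss, positive kernel.

\section{Introduction}

An empirical loss can be used as the interaction of a spin system, so
that a dataset gives rise to Gibbs measures. Abdullaev, Herrera, Rozikov
and Velasco \cite{AHRV} do this on a Cayley tree of order $k$ whose
vertices each carry a parameter in $[0,1]$ and a spin $\pm1$. Their
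measures are built from \emph{boundary laws}, the positive solutions of
a pair of integral equations. Their main theorem
\cite[Theorem~1]{AHRV} says that, for $k=1$ and a continuous strictly
positive loss $\mathcal L_N$, there is exactly one translation-invariant
boundary law.

The proof in \cite{AHRV} passes to two compact operators, with kernels
$\cosh(\beta\mathcal L_N)$ and $\sinh(\beta\mathcal L_N)$. It applies
the Krein--Rutman theorem to the first and eliminates the second by
strict monotonicity of the spectral radius. The statement for the model
without binary spins is due to Rozikov and Eshkabilov \cite{RE}. Both
statements are forms of Jentzsch's theorem \cite{J} on positive kernels,
so quoting that theorem would only move the work elsewhere. There are
three standard ways of doing this work.

\begin{enumerate}
\item \emph{Compactness.} One combines the Arzel\`a--Ascoli theorem with
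a spectral, extremal or fixed-point argument to find a solution, and
proves uniqueness separately; see \cite{AHRV}, and \cite{EHR} for
$k\ge2$.
\item \emph{Projective contraction.} Following Birkhoff \cite{B} and
Hopf \cite{H}, one introduces Hilbert's metric or the oscillation of a
quotient, proves that it is contracted, and converts this into
convergence of functions. Elementary treatments are \cite{EN,CF}.
\item \emph{Rank-one splitting.} One removes a rank-one part of the
kernel, solves a scalar equation for the eigenvalue, and sums a
resolvent series; see \cite{CKO} for a recent account.
\end{enumerate}

Our proof treats a parameter and a spin as one variable $z$ and follows
the inequality
\[
 F(z)G(w)-G(z)F(w)\le\varepsilon\,F(z)G(w).
\]
Any two positive functions satisfy it with $\varepsilon=1$, and a
three-line computation shows that the transfer operator multiplies
$\varepsilon$ by a constant $\theta<1$. When $w$ is the point at which
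boundary laws are normalized, the left-hand side is just $F(z)-G(z)$.
Thus the inequality is already an estimate in the uniform norm, and it
yields existence and uniqueness at once. The eigenvalue never has to be
located.

The ingredients have a history. Subtracting a lower bound from a kernel
is Doeblin's device. Its use on two copies of a chain, where symmetry
cancels the subtracted part, comes from the theory of nonlinear filters:
see Kleptsyna and Veretennikov \cite{KV} and Douc, Fort, Moulines and
Priouret \cite[Section~5]{DFMP}. These are the arguments closest to
ours. Antisymmetric products appear earlier in that theory \cite{AZ},
and the advantage of contracting a bounded function of Hilbert's metric
is pointed out by Cohen and Fausti \cite{CF}. Our contribution is the
pointwise, one-sided form of the two-copy argument, which reproduces
itself in one step, and the resulting proof of the theorem.

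Section~2 fixes the model and its equations. Section~3 proves the
inequality. Section~4.1 deduces the theorem. Section~4.2, which the
theorem does not need, treats the example of \cite{AHRV} with $k=2$.

\section{Preliminaries}

The model and the notation in this section are those of \cite{AHRV}.

\subsection{Definitions}

{\bf Cayley tree.} Let $\Gamma^k=(V,L)$ be the infinite tree with all
degrees equal to $k+1$, rooted at $x^0$. We write $S(x)$ for the set of
neighbors of $x$ that are farther from the root than $x$, and we write
edges as $\langle x,y\rangle$ with $y\in S(x)$. For $x\ne x^0$ the set
$S(x)$ has $k$ elements.

\medskip\noindent
{\bf Parameters and spins.} A vertex $x$ carries a parameter
$\sigma(x)\in[0,1]$ and a spin $\varphi(x)\in\{-1,+1\}$. A bounded
measurable \emph{coupling} $\xi:[0,1]^2\to\mathbb R$, not necessarily
symmetric, and an inverse temperature $\beta>0$ define a formal energy
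and edge weights
\[
 H(\sigma,\varphi)=-\sum_{\langle x,y\rangle\in L}
 \xi(\sigma(x),\sigma(y))\,\varphi(x)\varphi(y),
 \qquad \eta_{tu}=e^{\beta\xi(t,u)}.
\]

\begin{defn}
A \emph{boundary law} is a family $(f_x,g_x)_{x\ne x^0}$ of strictly
positive integrable functions on $[0,1]$ such that, for all $x\ne x^0$
and $t\in[0,1]$,
\begin{equation}\label{comp}
\begin{aligned}
 f_x(t)&=\prod_{y\in S(x)}
 \frac{\int_0^1\bigl(\eta_{tu}f_y(u)+\eta_{tu}^{-1}g_y(u)\bigr)\,du}
      {\int_0^1\bigl(\eta_{0u}^{-1}f_y(u)+\eta_{0u}g_y(u)\bigr)\,du},\\
 g_x(t)&=\prod_{y\in S(x)}
 \frac{\int_0^1\bigl(\eta_{tu}^{-1}f_y(u)+\eta_{tu}g_y(u)\bigr)\,du}
      {\int_0^1\bigl(\eta_{0u}^{-1}f_y(u)+\eta_{0u}g_y(u)\bigr)\,du}.
\end{aligned}
\end{equation}
It is \emph{translation-invariant} if $(f_x,g_x)$ does not depend on $x$.
\end{defn}

These are the normalized compatibility equations of \cite{AHRV}.
Integrability only says that the integrals in them are finite.

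\subsection{Couplings built from data}

For a dataset $\{(x_i,y_i)\}_{i=1}^N$, a predictor $\mathcal F$ and a
loss $\ell$, the coupling is the empirical loss
\[
 \xi(t,u)=\mathcal L_N(t,u)
 =\frac1N\sum_{i=1}^N\ell\bigl(y_i,\mathcal F(x_i;t,u)\bigr).
\]
If $\mathcal L_N$ is continuous on $[0,1]^2$, it is bounded and
measurable, and this is all that we need.

\section{An integral inequality}

Let $E=[0,1]\times\{-1,+1\}$, with Lebesgue measure on each of its two
intervals, and let $z_0=(0,-1)$. Denote by $\mathcal P$ the set of
strictly positive integrable functions on $E$. We identify a pair
$(f,g)$ with the function $F$ given by $F(t,+1)=f(t)$, $F(t,-1)=g(t)$.
For $F\in\mathcal P$ put
\[
 K\bigl((t,s),(u,s')\bigr)=e^{\beta ss'\xi(t,u)},\qquad
 KF(z)=\int_E K(z,z')F(z')\,dz',\qquad
 \Phi F=\frac{KF}{KF(z_0)}.
\]
The numerators in \eqref{comp} are $KF_y(t,+1)$ and $KF_y(t,-1)$, and
the denominator is $KF_y(z_0)$. So \eqref{comp} reads
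\begin{equation}\label{rec}
 F_x=\prod_{y\in S(x)}\Phi F_y .
\end{equation}
Set
\[
 M=e^{\beta\sup|\xi|},\qquad \theta=1-M^{-4}\in[0,1).
\]
Since $M^{-1}\le K(z,z')\le M$, both $K$ and $\Phi$ map $\mathcal P$
into itself, and
\begin{equation}\label{bounds}
 M^{-2}\le\Phi F\le M^2\qquad(F\in\mathcal P).
\end{equation}

\begin{pro}\label{key}
Let $\varepsilon\ge0$. If $F,G\in\mathcal P$ satisfy
\begin{equation}\label{ineq}
 F(z)G(w)-G(z)F(w)\le\varepsilon\,F(z)G(w)\qquad\text{for all }z,w\in E,
\end{equation}
then $KF,KG$ satisfy \eqref{ineq} with $\theta\varepsilon$ in place of
$\varepsilon$.
\end{pro}

\begin{proof}
Fix $z,w$ and write $R=R(z',w')=K(z,z')K(w,w')$. From
$M^{-2}\le R\le M^2$ we get $0\le R-M^{-2}\le\theta R$. The function
$F(z')G(w')-G(z')F(w')$ has integral zero over $E^2$, so its integral
against $R$ does not change when a constant is subtracted from $R$.
Hence
\begin{align*}
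 KF(z)\,KG(w)-KG(z)\,KF(w)
 &=\iint (R-M^{-2})\bigl(F(z')G(w')-G(z')F(w')\bigr)\,dz'dw'\\
 &\le\varepsilon\iint (R-M^{-2})\,F(z')G(w')\,dz'dw'\\
 &\le\theta\varepsilon\,KF(z)\,KG(w).\qedhere
\end{align*}
\end{proof}

\section{Boundary laws for empirical-loss couplings}

\subsection{The case $k=1$}

Any $F,G\in\mathcal P$ satisfy \eqref{ineq} with $\varepsilon=1$. By
Proposition~\ref{key}, $K^nF$ and $K^nG$ satisfy it with
$\varepsilon=\theta^n$. Take $w=z_0$ there and divide by
$K^nF(z_0)\,K^nG(z_0)$. Since $\Phi^nF=K^nF/K^nF(z_0)$ for $n\ge1$, the
result is $\Phi^nF-\Phi^nG\le\theta^n\Phi^nF$. Using \eqref{bounds}, and
exchanging $F$ and $G$, we obtain
\begin{equation}\label{forget}
 \sup_E|\Phi^nF-\Phi^nG|\le M^2\theta^n
 \qquad\text{for all }F,G\in\mathcal P,\ n\ge1.
\end{equation}

\begin{thm}\label{main}
Let $k=1$ and $\beta>0$, and let $\xi$ be bounded and measurable; for
example, let $\xi=\mathcal L_N$ be a continuous empirical loss. Then
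there is exactly one boundary law. It is translation-invariant, and it
is determined by $\xi$ through the formula
\[
 F_x=F_*:=\lim_{n\to\infty}\Phi^n1 .
\]
\end{thm}

\begin{proof}
{\sl Existence.} By \eqref{forget} with $F=1$ and $G=\Phi^j1$,
$j\ge1$, the sequence $\Phi^n1$ is uniformly Cauchy. Its limit $F_*$
lies in $\mathcal P$ by \eqref{bounds}. Passing to the limit under the
two integrals in $\Phi^{n+1}1=\Phi(\Phi^n1)$ gives $F_*=\Phi F_*$. For
$k=1$ this is \eqref{rec} with $F_x\equiv F_*$.

{\sl Uniqueness.} Let $(F_x)$ be any boundary law. By \eqref{rec},
$F_x=\Phi^nF_y$, where $y$ is the $n$-th successor of $x$. Also
$F_*=\Phi^nF_*$. So \eqref{forget} gives $|F_x-F_*|\le M^2\theta^n$ for
every $n$, that is, $F_x=F_*$.
\end{proof}

This proves \cite[Theorem~1]{AHRV}, without the hypotheses of
continuity, positivity of the loss and translation invariance.

\begin{rk}[Properties of the solution]
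The map $\Phi$ preserves the relation $f=g$, which holds for the
function $1$. Hence $F_*=(h,h)$ is symmetric under spin reversal, and
$F_*=\Phi F_*$ says that $h$ is a positive eigenfunction of the kernel
$\cosh(\beta\xi(t,u))$ with $h(0)=1$. If $\xi$ is continuous, so is $h$.
This recovers the description of the solution in \cite{AHRV}.
\end{rk}

\begin{rk}[The rate]
By \eqref{forget}, the iteration started at any $F\in\mathcal P$ has
error at most $M^2\theta^n$ after $n$ steps. This rate is not optimal:
Birkhoff's theorem \cite{B} gives the ratio $\tanh(\beta\sup|\xi|)$.
Theorem~\ref{main} needs only $\theta<1$.
\end{rk}

\subsection{Case $k=2$: the example $\xi(t,u)=t+u$}

For this coupling, \cite{AHRV} studies non-uniqueness through the roots
of a polynomial of degree eight found by computer algebra, and exhibits
three solutions numerically at $\beta=\ln2$. We prove directly that a
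phase transition occurs. We do not count the roots of that polynomial
or locate the critical temperature. By \eqref{rec}, the
translation-invariant equation is
\begin{equation}\label{two}
 F=(\Phi F)^2,\qquad F\in\mathcal P.
\end{equation}

\noindent
{\bf Uniqueness for small $\beta$.} Here $M=e^{2\beta}$, so $2\theta<1$
when $\beta<\frac18\ln2$. Suppose that two solutions $F,G$ satisfy
\eqref{ineq} with some $\varepsilon\in[0,1]$. By Proposition~\ref{key},
\[
 \frac{G(z)F(w)}{F(z)G(w)}
 =\left(\frac{KG(z)\,KF(w)}{KF(z)\,KG(w)}\right)^2
 \ge(1-\theta\varepsilon)^2\ge1-2\theta\varepsilon ,
\]
so they satisfy \eqref{ineq} with $2\theta\varepsilon$. Starting from
$\varepsilon=1$ and iterating, we get \eqref{ineq} with $\varepsilon=0$.
As $F(z_0)=G(z_0)=1$, this gives $F\le G$, and by symmetry $F=G$.

\medskip\noindent
{\bf Reduction to three unknowns.} As in \cite{AHRV}, we look for
squares of combinations of $e^{\pm\beta t}$. For $a,b,c\ge0$ let
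$F=(f,g)$ with
\[
 f(t)=(e^{\beta t}+be^{-\beta t})^2,\qquad
 g(t)=(ae^{\beta t}+ce^{-\beta t})^2 .
\]
Put $I_m=\int_0^1e^{m\beta u}\,du$, which is strictly increasing in $m$,
and
\[
 P(a,c)=I_3a^2+2I_1ac+I_{-1}c^2,\qquad
 Q(a,c)=I_1a^2+2I_{-1}ac+I_{-3}c^2 .
\]
Integration gives
\[
 KF(t,+1)=P(1,b)e^{\beta t}+Q(a,c)e^{-\beta t},\qquad
 KF(t,-1)=P(a,c)e^{\beta t}+Q(1,b)e^{-\beta t}.
\]
Suppose that $(a,b,c)$ is a fixed point of the continuous map
\[
 \Psi(a,b,c)=\frac{\bigl(P(a,c),\,Q(a,c),\,Q(1,b)\bigr)}{P(1,b)} .
\]
Then $c>0$, so $F\in\mathcal P$, and $(KF)^2=P(1,b)^2F$. Hence
$F/F(z_0)$ solves \eqref{two}.

\medskip\noindent
{\bf Case $f=g$.} The function $bP(1,b)-Q(1,b)$ is negative at $b=0$
and positive at $b=1$. If $b\in(0,1)$ is a zero, then $(1,b,b)$ is a
fixed point of $\Psi$. This gives a solution with $f=g$ for every
$\beta>0$.

\medskip\noindent
{\bf Case $f\ne g$.} Let $q=e^\beta\ge2$. Then
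$I_3=\frac13(q^2+q+1)I_1\ge\frac73I_1$ and
$I_{-1}=I_1/q\le\frac12I_1$. For $(a,b,c)$ in the box
$[0,\frac14]^2\times[0,\frac12]$ it follows that
\[
 Q(a,c)\le P(a,c)\le I_3\bigl(a+\tfrac c2\bigr)^2\le\tfrac14P(1,b),
\]
\[
 Q(1,b)\le\tfrac{17}{16}I_1+I_1b\le\tfrac12I_3+I_1b\le\tfrac12P(1,b).
\]
So $\Psi$ maps the box into itself. By Brouwer's theorem (a continuous
self-map of a closed box in $\mathbb R^3$ has a fixed point), $\Psi$ has
a fixed point with $a\le\frac14$. For it $f\ne g$, since $f=g$ would
force $a=1$. The operator $K$ commutes with the exchange of $f$ and $g$,
so $(g,f)/f(0)$ also solves \eqref{two}. This solution is a different
one, because $(g,f)=\kappa(f,g)$ with $\kappa>0$ forces $\kappa=1$ and
$f=g$.

We have proved the following.

\begin{rt}
For $k=2$ and $\xi(t,u)=t+u$, there is exactly one translation-invariant
boundary law if $0<\beta<\frac18\ln2$, and there are at least three if
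$\beta\ge\ln2$.
\end{rt}

\begin{rk}[Solutions and measures]
Different solutions of \eqref{two} give different measures. Indeed,
under the measure that \cite{AHRV} attaches to $F$, the variables
$z_x=(\sigma(x),\varphi(x))$ at the root and its neighbors have density
proportional to $\prod_{y\in S(x^0)}K(z_{x^0},z_y)F(z_y)$. This
determines $F$ almost everywhere up to a constant factor, and therefore
determines $(\Phi F)^2=F$.
\end{rk}

\end{document}
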